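\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rp}{\R_{\ge0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\oP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\me}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\ddt}{\tfrac{\md}{\md t}}
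\newcommand{\yr}{y_{\mathrm{ref}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The number of adaptive gains in recursive funnel control\\ of higher-order systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all output derivatives are measured, a funnel controller for a system of
order $r$ needs only one adaptive gain. We ask how many it needs when the $n-1$
highest derivatives are missing, so that $n=r$ is pure output feedback. We
consider controllers whose auxiliary errors are computed recursively by fixed
linear filters and adaptive gains. The gains must settle after finitely many
updates, and they are set with a fixed relative tolerance. The systems are
unknown multi-input, multi-output functional differential equations with a
constant sign-definite input matrix and at most linear growth in the missing
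derivatives. We prove that the least number of adaptive gains is
$2^{\Theta(\sqrt{\log n})}$. It is therefore unbounded, but grows more slowly
than every power of $n$. A simpler design uses $4\lceil\sqrt n\,\rceil-2$ gains.
Without the recursive structure we prove a logarithmic lower bound. The proofs
rest on a connection between high-gain feedback and parametric shortest paths.
\end{abstract}

\section{Introduction}

\emph{Funnel control}, introduced by \citet{IRS02}, keeps the tracking error of
an unknown system inside a prescribed time-varying bound. It needs structural
information only, such as the relative degree and stability of the internal
dynamics; see the survey by \citet{BIR23}. The missing model is compensated by
gains which are raised on-line. These gains are the non-linear part of the
controller, and their number is a basic measure of its complexity.

High relative degree is a classical source of such complexity in adaptive
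control, see \citet{Morse96}. For systems of order $r$, the funnel controllers
of \citet{BLR18} and \citet{BIR21} use $r$ recursively defined error variables,
each with its own adaptive gain. \citet{Denn25} showed that all but the last of
these gains can be constants. The error $e$ then enters only through
$(\ddt+\kappa)^{r-1}e$, and a single adaptive gain serves every order. This
construction needs the derivatives $\dot e,\dots,e^{(r-1)}$.

Derivatives can be avoided by filters and backstepping \citep{IRT07}, by
pre-compensators \citep{Lanza22}, or by input filters with recursive error
variables \citep{DSB25,SB26}. In all model-free designs known to us, the number
of adaptive gains then grows at least linearly in $r$. This includes high-gain
compensators such as that of \citet{HB07}, in which one parameter is adapted but
its powers multiply many different signals. It is natural to ask whether these
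gains, too, can be replaced by constants.

In this paper we show that almost all of them can, and we determine how many
must remain. Suppose that $e,\dots,e^{(r-n)}$ are measured. We consider systems
with a constant sign-definite input matrix and at most linear growth in the
other derivatives. We admit arbitrary fixed linear filters, arranged
recursively, and an arbitrary causal tuning rule. The gains have to settle after
finitely many updates, and every setting is subject to a fixed relative
tolerance. Then the least number $q^*$ of adaptive gains satisfies
\[
  c\,2^{\sqrt{\log_2n}}\le q^*\le 2^{10\sqrt{\log_2n}+12},
\]
where $c>0$ depends only on the tolerance.

The reason for this order of growth is as follows. The transfer function from an
input disturbance to the control has to be close to $-1$ on an arbitrarily wide
band, and it decays at least like $|s|^{-n}$. Stability prevents its asymptotic
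Bode plot from bending down sharply, so the plot must have many corners. In a
recursive controller, a corner occurs where the dominant signal path changes.
The number of such changes in a graph with $q$ vertices is at most
$q^{O(\log q)}$ by a theorem of \citet{Gus80}, and \citet{Car83} showed that
this order occurs.

Our graphs adapt the three-block recursion of \citet{Car83} and \citet{MS01}.
Many corners alone do not give a stable loop. We need the slope to change by
exactly one at each corner, and we obtain this by placing the optimal paths on
consecutive integer points of a parabola. The relation between parametric paths
and zeros of polynomials also appears in \citet{HY21}. Our simpler design uses
the baby-step giant-step scheme of \citet{PS73}. The tuner steps through a list
of gains, in the tradition of \citet{MD91}.

\paragraph{Nomenclature.}
$\N_0:=\N\cup\{0\}$ and $\Rp:=[0,\infty)$. The Euclidean norm and the induced
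matrix norm are denoted by $\|\cdot\|$, the essential supremum norm by
$\|\cdot\|_\infty$. The spaces $\mathcal C$, $L^\infty$,
$L^\infty_{\rm loc}$ and $W^{k,\infty}$ have their usual meaning. The degree of
a rational function is the degree of its numerator minus that of its
denominator. For $k\in\R^q$ and $S\subseteq\{1,\dots,q\}$ we write
$k^S:=\prod_{j\in S}k_j$. The product $\theta k$ of two vectors is taken
entrywise.

\section{Problem formulation}

We consider systems
\begin{equation}\label{eq:sys}
\begin{aligned}
  y^{(r)}(t)&=f\big(d(t),\oT(y,\dots,y^{(r-1)})(t)\big)+\Gamma u(t),\\
  (y,\dots,y^{(r-1)})(0)&=y^0\in\R^{rm},
\end{aligned}
\end{equation}
with $u(t),y(t)\in\R^m$. None of $d,f,\oT,\Gamma$ is known. For a reference
$\yr\in W^{r,\infty}(\Rp,\R^m)$ let $e:=y-\yr$. The controller receives
$e,\dots,e^{(r-n)}$, where $1\le n\le r$.

\begin{definition}\label{def:class}
System~\eqref{eq:sys} belongs to $\cN^{m,r}_n$ if, for some
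$\ell_1,\ell_2\in\N$, we have $d\in L^\infty(\Rp,\R^{\ell_1})$ and
$f\in\mathcal C(\R^{\ell_1}\times\R^{\ell_2},\R^m)$, and the following hold.
\begin{enumerate}[(S1)]
\item The operator
$\oT:\mathcal C(\Rp,\R^{rm})\to L^\infty_{\rm loc}(\Rp,\R^{\ell_2})$ is causal
and maps uniformly bounded sets of functions to uniformly bounded sets. It is
locally Lipschitz: for every $t\ge0$ and every continuous $\zeta$ on $[0,t]$
there are $\tau,\delta,c>0$ such that
\[
  \esssup_{[t,t+\tau]}\|\oT(\zeta^1)-\oT(\zeta^2)\|
  \le c\sup_{[t,t+\tau]}\|\zeta^1-\zeta^2\|
\]
for all continuous extensions $\zeta^1,\zeta^2$ of $\zeta$ which stay within
distance $\delta$ of $\zeta(t)$ on $[t,t+\tau]$.
\item The matrix $\Gamma+\Gamma^\top$ is positive definite or negative definite.
\item For every $c>0$ there is $M>0$ with the following property. If $\tau>0$
and $\zeta=(\zeta_1,\dots,\zeta_r)$ is continuous with $\|\zeta_i\|\le c$ on
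$[0,\tau]$ for all $i\le r-n+1$, then
\[
  \esssup_{[0,\tau]}\|f(d,\oT(\zeta))\|\le M\Big(1+\sup_{[0,\tau]}\|\zeta\|\Big).
\]
\end{enumerate}
\end{definition}

Condition (S1) describes the operator class of \citet{Denn25} with initial time
zero. Condition (S3) restricts the growth in the unmeasured derivatives only.
The class contains all linear minimum phase systems with strict relative degree
$r$ and sign-definite high-frequency gain matrix.

\subsection{Controllers with $q$ adaptive gains}

\begin{definition}\label{def:ctrl}
A \emph{controller with $q$ adaptive gains} has the form
\begin{equation}\label{eq:ctrl}
\begin{aligned}
  \xi_j&=F_j(\ddt)e+G_j(\ddt)u+\sum_{i=1}^qH_{ji}(\ddt)(k_i\xi_i),
  \qquad j=1,\dots,q+1,\\
  u&=\xi_{q+1},
\end{aligned}
\end{equation}
with scalar gains $k_1(t),\dots,k_q(t)$ and fixed real rational functions
satisfying
\[
  \deg F_j\le r-n,\qquad \deg G_j<0,\qquad \deg H_{ji}\le0,\qquad
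  \deg H_{ji}<0\ \text{ for } i\ge j.
\]
These functions act on every component of their argument. Their strictly proper
parts are realised by a fixed finite-dimensional linear system with state $z$
and $z(0)=0$. The controller is \emph{recursive} if $H_{ji}=0$ for all $i\ge j$.
\end{definition}

In a recursive controller, each auxiliary variable is computed from the
measurements, the past input and the preceding auxiliary variables. There is no
restriction on the order of the filters. The controller of \citet{Denn25} has
this structure with $n=q=1$, $\xi_1=(\ddt+\kappa)^{r-1}e$ and $u=k_1\xi_1$. After
a rescaling of its error variables, the controller of \citet{BIR21} has it with
$n=1$, $q=r$ and $\xi_{j+1}=e^{(j)}+k_j\xi_j$ for $j<r$. An observer with
adaptive gains in its own feedback loop is not recursive.

The gains are chosen by a \emph{tuner}. This is any deterministic rule which
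selects a strictly increasing sequence of update times, beginning with $0$, and
a nominal vector $\hat k\in\R^q$ at each of them. Its decision at time $t$ may
depend on the initial measurements and on all closed-loop signals on $[0,t)$.
Until the next update, the gain vector is
\begin{equation}\label{eq:tol}
  k(t)=\theta\hat k,\qquad \theta\in\Theta:=[1-\mu,1+\mu]^q .
\end{equation}
Here $\mu\in(0,1)$ is a given \emph{tolerance}. The setting error $\theta$ is
unknown and may be different at each update. An update does not change $z$.

\subsection{Control objective}

The funnel boundary is a function in
\[
  \cG:=\Big\{\psi\in W^{1,\infty}(\Rp,\R)\ \Big|\ \inf_{t\ge0}\psi(t)>0\Big\}.
\]
For $\psi\in\cG$ we set
\[
  \alpha:=\|\dot\psi/\psi\|_\infty,\qquad \kappa:=\alpha+1,\qquad p:=\ddt+\kappa .
\]
We assume that initially
\begin{equation}\label{eq:init}
  \|(p^je)(0)\|<\psi(0),\qquad j=0,\dots,r-n .
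\end{equation}
For pure output feedback this only says that $e$ starts inside the funnel.
Solutions are understood in the sense of Carath\'eodory. A solution is
\emph{maximal} if it has no proper right extension.

\begin{definition}\label{def:obj}
A controller~\eqref{eq:ctrl} with a tuner is a \emph{settling funnel controller}
if the following holds for every system in $\cN^{m,r}_n$, all $\yr$ and $y^0$
satisfying~\eqref{eq:init}, and every sequence of setting errors. The closed
loop has a solution, and for every maximal solution on $[0,\omega)$:
\begin{enumerate}[(a)]
\item $\omega=\infty$, and there are only finitely many updates;
\item $u$, $z$ and $y,\dots,y^{(r-1)}$ are bounded;
\item $\|e(t)\|<\psi(t)$ for all $t\ge0$.
\end{enumerate}
We denote by $q^*=q^*(m,r,n,\psi,\mu)$ the least number of adaptive gains of a
recursive settling funnel controller.
\end{definition}

\begin{remark}
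Some restriction on the variation of the gains is needed for the count to be
meaningful. Otherwise an entire non-linear control law could be hidden in the
tuner and passed to the system through a single gain. Condition (a) excludes
this. The tolerance excludes designs which depend on exact cancellations between
products of different gains. The fixed filters are allowed to be exact.
\end{remark}

\section{Controller design}\label{sec:design}

The controller is a signal flow graph. Its essential property is combinatorial.

\begin{definition}\label{def:graph}
Consider a finite directed acyclic graph with a source and a sink, in which
every edge lies on a \emph{full path}, that is, a path from the source to the
sink. Let every edge have a \emph{degree} in $\N_0$ and a real \emph{cost}; both
are added along paths. The graph is \emph{parabolic of order $N$} if
\begin{enumerate}[(P1)]
\item every full path $\pi$ satisfies $\deg\pi\le N-1$ and
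$\cost\pi\ge(\deg\pi)^2$;
\item for every $j=0,\dots,N-1$ some full path has degree $j$ and cost $j^2$.
\end{enumerate}
Its \emph{size} is the number of edges of positive degree.
\end{definition}

Let $n\ge2$. Fix a parabolic graph of order $N\ge n$ and size $E$, let $\Pi$ be
the number of its full paths, and set
\begin{equation}\label{eq:eps}
  q:=2E+2,\qquad \eps:=\frac1{2N\Pi}\Big(\frac{1-\mu}{2}\Big)^q .
\end{equation}
We call the filter $p^{-1}$, with transfer function $1/(s+\kappa)$, a
\emph{lag}. For $\lambda>0$ the graph defines a network $\oP_\lambda$. Its input
is the signal at the source, and its output is the signal at the sink. An edge
$a$ multiplies the signal at its tail by the constant $\eps^{\cost a+2\deg a}$.
If $\deg a>0$, it next applies an adaptive gain with nominal value
$\lambda^{\deg a}$, and after that $\deg a$ lags in series. Signals arriving at
a vertex are added.

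For parameters $\sigma\in\{-1,1\}$ and $\rho,\Omega\ge1$, the controller is
\begin{equation}\label{eq:design}
\boxed{
\begin{aligned}
  w&=p^{r-n}e,\\
  u&=-\oP_{\rho\Omega}\big[k_u\,p^{-1}u\big]
     -\oP_{\Omega/\rho}\big[p^{-(N+1-n)}(k_w\,w)\big],
\end{aligned}}
\end{equation}
where the adaptive gains $k_u$ and $k_w$ have the nominal values
$\eps\rho\Omega$ and $\sigma\eps\rho^N\Omega^{N+1}$. The signal $w$ is the
constant-gain error variable of \citet{Denn25}, formed from those derivatives
which are available. If the gains are numbered in the direction of the signal
flow, then \eqref{eq:design} is a recursive controller with $q$ adaptive gains.

The tuner uses a list $(\rho_i,\Omega_i)_{i\in\N}$, which is fixed in advance,
and the thresholds $\lambda_i:=1-2^{-i}$. It starts in the first stage $i_0$
with $\|w(0)\|<\lambda_{i_0}\psi(0)$ and follows the rule
\begin{equation}\label{eq:tuner}
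\boxed{
\begin{aligned}
  &\text{in stage $i$, use }(\sigma,\rho,\Omega)=((-1)^i,\rho_i,\Omega_i);\\
  &\text{pass to stage $i+1$ as soon as }\|w(t)\|=\lambda_i\psi(t).
\end{aligned}}
\end{equation}
Thus the tuner consists of one comparator and one counter.

\section{Number of adaptive gains -- main result}

\begin{theorem}\label{thm:main}
Let $m\in\N$, $2\le n\le r$, $\psi\in\cG$ and $\mu\in(0,1)$. There are constants
$c_\mu,C_\mu>0$, depending only on $\mu$, such that the following hold for the
class $\cN^{m,r}_n$ and the tolerance $\mu$.
\begin{enumerate}[(i)]
\item For every parabolic graph of order $N\ge n$ there is a list
$(\rho_i,\Omega_i)_{i\in\N}$, depending only on the graph and on
$m,n,\psi,\mu$, such that \eqref{eq:design}, \eqref{eq:tuner} is a settling
funnel controller.
\item The least number of adaptive gains of a recursive settling funnel
controller satisfies
\[
  c_\mu\,2^{\sqrt{\log_2n}}\ \le\ q^*\ \le\
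  \min\Big\{4\lceil\sqrt n\,\rceil-2,\ 2^{10\sqrt{\log_2n}+12}\Big\}.
\]
\item Every settling funnel controller, recursive or not, has at least
$\log_2n-\log_2\log_2(2n)-C_\mu$ adaptive gains.
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bounds depend on $\mu$ only through $n/\ln(33/\mu)$,
see~\eqref{eq:corners}. In particular, $q^*=2^{\Theta(\sqrt{\log n})}$ still
holds for the tolerance $\mu=\exp(-\sqrt n)$.
\end{remark}

\begin{remark}
The theorem counts adaptive gains and nothing else. The
controller~\eqref{eq:design} has many filter states, its gains are very large,
and its input may peak after an update. The first upper bound in (ii) is smaller
than $n$ for all $n\ge19$. The second improves on the first only for orders far
beyond applications. Its role is to identify the order of growth.
\end{remark}

\section{Proof of the main result}

We first construct small parabolic graphs. We then analyse the closed loop, and
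finally prove the lower bounds.

\subsection{Small parabolic graphs}

\begin{lemma}\label{lem:graph}
Let $B,h\in\N$.
\begin{enumerate}[(a)]
\item There is a parabolic graph of order $B^2$ and size $2B-2$.
\item There is a parabolic graph of order $(42B)^h$ and size less than
$2\cdot168^hB^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $[B]:=\{0,\dots,B-1\}$. For (a), take vertices $v_i$ and $v_j'$ with
$i,j\in[B]$. Join the source to $v_i$ with degree $i$ and cost $0$, join $v_i$
to $v'_j$ with degree $0$ and cost $(i+Bj)^2$, and join $v'_j$ to the sink with
degree $Bj$ and cost $0$. We turn to (b).

\medskip\noindent
\emph{Step 1: The induction hypothesis.}
For the moment we allow real degrees, and graphs with several input and output
vertices. For a path $\pi$ from an input to an output let
$\exc\pi:=\cost\pi-(\deg\pi)^2$ be its \emph{excess}. We use two operations.
\emph{Scaling by $\lambda$} multiplies degrees by $\lambda$ and costs by
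$\lambda^2$. \emph{Shifting by $t$} first adds $2t\deg a$ to the cost of every
edge $a$, and then adds $t$ to the degree and $t^2$ to the cost of every edge
leaving an input. A shift raises the degree of each path by $t$ and preserves
its excess.

Put $K:=21B$, $I_0:=\{0\}$ and $I_{h+1}:=KI_h+[B]$. For $h\in\N_0$ and
$|\delta|\le\frac13$ we construct an acyclic graph $\cA_h(\delta)$, with inputs
and outputs indexed by $[B]$, such that every path $\pi$ from an input $b$ to an
output $b'$ has the following properties.
\begin{enumerate}[({A}1)]
\item Either $\exc\pi\ge\frac19$, or $\pi$ is \emph{tight}, by which we mean
that $\exc\pi=0$, $b=b'$ and $\deg\pi\in I_h+\delta b$. Moreover, every element
of $I_h+\delta b$ is the degree of a tight path from $b$ to $b$.
\item $\frac14|b-b'|\le\deg\pi-\frac\delta2(b+b')\le\max I_h-\frac14|b-b'|$.
\item $\deg\pi\in2^{-h}(\Z+\delta\Z)$.
\end{enumerate}
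The graph $\cA_0(\delta)$ consists of $B$ disjoint edges. The edge from input
$b$ to output $b$ has degree $\delta b$ and cost $(\delta b)^2$.

\medskip\noindent
\emph{Step 2: The recursion.}
Let $\gamma:=\frac32(\delta-1)\in[-2,-1]$. The graph $\cA_{h+1}(\delta)$ has
three blocks. The first and the third are copies of $\cA_h(\gamma/K)$, scaled by
$K$. The second is the disjoint union of two copies of $\cA_h(3/K)$, scaled by
$K$; one of these is then shifted by $3B$, and its inputs and outputs are
renumbered $B,\dots,2B-1$. All degrees and costs in the three blocks are finally
divided by $3$.

For all $b,i\in[B]$ we add an edge from output $b$ of the first block to input
$b+i$ of the second, and an edge from output $b+i$ of the second block to input
$b$ of the third. Both have degree $0$ and cost
$-\frac19(\gamma b-3(b+i))^2$. The inputs of the new graph are those of the
first block, and its outputs are those of the third.

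A path $\pi$ crosses the three blocks from $b$ to $b_1$, from $c=b_1+i$ to
$c'=b_3+i'$, and from $b_3$ to $b'$, where $i,i'\in[B]$. Let $J_1,J_2,J_3$ be the
degrees and $X_1,X_2,X_3\ge0$ the excesses of these pieces before the division
by $3$. Put $\eta_1:=\gamma b_1-3c$ and $\eta_3:=\gamma b_3-3c'$, so that
$|\eta_1|,|\eta_3|\le8B$. Then $\deg\pi=\frac13(J_1+J_2+J_3)$ and
\begin{equation}\label{eq:exc}
  9\exc\pi=3(X_1+X_2+X_3)+\big[(J_1-J_2)^2-\eta_1^2\big]
  +\big[(J_3-J_2)^2-\eta_3^2\big]+(J_1-J_3)^2 .
\end{equation}

\medskip\noindent
\emph{Step 3: We verify (A1)--(A3).}
If one of the pieces does not come from a tight path, then its excess is at
least $K^2/9$. Hence $9\exc\pi\ge K^2/3-128B^2=19B^2\ge1$. Otherwise $b_1=b$,
$c'=c$, $b_3=b'$, and
\[
  J_1=Kd_1+\gamma b,\qquad J_2=Kd_2+3c,\qquad J_3=Kd_3+\gamma b'
\]
with $d_1,d_2,d_3\in I_h$. The first bracket in~\eqref{eq:exc} vanishes if
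$d_1=d_2$, and is at least $(13B)^2-(8B)^2\ge1$ if $d_1\ne d_2$. The same holds
for the second bracket and $d_3,d_2$. If $d_1=d_2=d_3$, then
$9\exc\pi=\gamma^2(b-b')^2$, which is at least $1$ unless $b=b'$. In the
remaining case $\exc\pi=0$ and
\[
  \deg\pi=Kd_1+i+\big(1+\tfrac23\gamma\big)b=Kd_1+i+\delta b .
\]
All $d_1\in I_h$ and $i,b\in[B]$ occur in this way. This proves (A1).

For an arbitrary path write
\[
  J_1=Kj_1+\tfrac\gamma2(b+b_1),\qquad J_2=Kj_2+\tfrac32(c+c'),\qquad
  J_3=Kj_3+\tfrac\gamma2(b_3+b').
\]
The numbers $j_1,j_2,j_3$ obey the bounds in (A2) for their respective pieces,
and
\[
  \deg\pi-\tfrac\delta2(b+b')
  =\tfrac K3(j_1+j_2+j_3)+\tfrac12(i+i')+\tfrac{1+\delta}4(b_1-b+b_3-b').
\]
Let $\Sigma:=|b-b_1|+|c-c'|+|b_3-b'|$. We have
$|i-i'|\le i+i'\le2(B-1)-|i-i'|$ and $0<\frac{1+\delta}4\le\frac13$. Therefore
the right-hand side lies between $0$ and $K\max I_h+B-1=\max I_{h+1}$, and its
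distance from both ends is at least
\[
  \big(\tfrac K{12}-\tfrac13\big)\Sigma+\tfrac12|i-i'|
  \ge\tfrac14\big(\Sigma+|i-i'|\big)\ge\tfrac14|b-b'| .
\]
This is (A2). Property (A3) follows from
$\frac13J_1,\frac13J_3\in2^{-h}(7B\Z+\frac{\delta-1}2\Z)$ and
$\frac13J_2\in2^{-h}\Z$.

The number $E_h$ of edges of $\cA_h(\delta)$ satisfies $E_0=B$ and
$E_{h+1}=4E_h+2B^2$. By induction, $E_h\le(2\cdot4^h-1)B^2$.

\medskip\noindent
\emph{Step 4: We fill the gaps of $I_h$.}
The set $I_h$ consists of the numbers with $h$ digits in base $K$, all of which
are less than $B$. The set
\[
  T:=\Big\{2^{-h}a+\sum_{l=0}^{h-1}a_lBK^l\ \Big|\ a\in[2^h],\ a_l\in[21]\Big\}
\]
has $42^h$ elements, and $2^h(I_h+T)=[N]$ for $N:=(42B)^h$. For every $t\in T$
take a copy of $\cA_h(0)$ shifted by $t$. Merge the inputs $0$ of these copies
into a source and their outputs $0$ into a sink. Delete everything which does
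not lie on a full path, and scale by $2^h$. By (A2) and (A3), every full path
has its degree in $[N]$. By (A1), properties (P1) and (P2) hold.

It remains to make the degrees of the edges non-negative integers. Let $g(v)$ be
the least degree of a path from the source to $v$. This function vanishes at the
source and at the sink. Add $g(v)-g(v')$ to the degree of each edge from $v$ to
$v'$. The degrees of full paths do not change. The new degree of an edge is
non-negative by the definition of $g$. It is an integer, because it is the
difference of the degrees of two full paths. The graph has at most
$42^hE_h<2\cdot168^hB^2$ edges.
\end{proof}

\subsection{The closed loop}

Consider \eqref{eq:design} with constant gains of the form~\eqref{eq:tol}. In
the variable $x=\Omega/(s+\kappa)$, its transfer functions are described by
\begin{equation}\label{eq:DQ}
  D(x)\,u=-\sigma\Omega^nx^{-n}Q(x)\,w,\qquad
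  D(x):=1+P(\rho x),\qquad Q(x):=\rho^{N+1}x^N\tilde P(x/\rho).
\end{equation}
Here $P(x)=\sum_{j=1}^Nc_jx^j$, and $c_j$ is the sum, over all full paths $\pi$
of degree $j-1$, of $\eps^{\cost\pi+2\deg\pi+1}$ times the setting errors of
$k_u$ and of the gains on $\pi$. The polynomial
$\tilde P(x)=\sum_{j=1}^N\tilde c_jx^j$ is formed in the same way from $k_w$ and
the second network. By (P1) and (P2),
\begin{equation}\label{eq:coef}
  (1-\mu)^q\,\eps^{j^2}\le c_j,\tilde c_j\le2^q\Pi\,\eps^{j^2}.
\end{equation}
Let $D_j$ and $Q_j$ be the coefficients of $x^j$ in $D$ and $Q$, and let
$\nu:=2N-n\ge N$. Define $A\in\R^{2Nm\times2Nm}$ as the matrix of the linear
system
\begin{equation}\label{eq:A}
\begin{aligned}
  W_j'&=W_{j+1}\quad(0\le j<n-1),\qquad W_{n-1}'=\Gamma Z_1,\\
  Z_j'&=Z_{j+1}-D_jZ_1-\sigma Q_{j+n}W_0\quad(1\le j\le\nu),
\end{aligned}
\end{equation}
where $Z_{\nu+1}:=0$. This matrix does not depend on $\Omega$. Let $Y(\tau)$ be
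the block of $\me^{A\tau}$ which maps $W_0(0)$ to $W_0(\tau)$. The next lemma
shows that the loop is stable and has almost no overshoot.

\begin{lemma}\label{lem:stable}
All zeros of $D$ are real and negative. Let $\eta>0$, and let $\cK$ be a compact
set of matrices with positive definite symmetric part. Then there is $\rho\ge1$
such that, whenever $\theta\in\Theta$ and $\sigma\Gamma\in\cK$, the matrix $A$
is Hurwitz and $\|Y(\tau)\|\le1+\eta$ for all $\tau\ge0$.
\end{lemma}

\begin{proof}
We begin with a classical sign argument, cf.\ \citet{Hut23}. Put $c_0:=1$. By
\eqref{eq:eps} and \eqref{eq:coef}, at $x=-\eps^{-2j}$ the term $c_jx^j$ is
larger in modulus than all other terms of $1+P$ together. Hence $1+P$ alternates
in sign at these points, $j=0,\dots,N$, and has $N$ zeros in $[-\eps^{-2N},-1]$.
In the same way, $\tilde P$ has $N-1$ zeros in this interval. This proves the
first assertion.

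Let $\chi:=DI+\sigma Q\Gamma$. System~\eqref{eq:A} is the feedback connection of
$s^{-n}\Gamma$ with a realisation of $-\sigma s^nQ(1/s)/D(1/s)$ in observer
form. Therefore $\det(sI-A)=\det(s^{2N}\chi(1/s))$, and the Laplace transform of
$Y$ is $s^{-1}D(1/s)\chi(1/s)^{-1}$. Put
$\hat\Gamma:=(\tilde c_1/c_N)\sigma\Gamma$. As $\rho\to\infty$, we obtain
from~\eqref{eq:DQ} the following limits, with $\chi$ and $D$ evaluated at $1/s$:
\[
\begin{array}{lll}
  s=\rho\zeta:&\chi\to(1+P(1/\zeta))I,&D\to1+P(1/\zeta),\\[2pt]
  s=\zeta:&\rho^{-N}\chi\to c_N\zeta^{-N-1}(\zeta I+\hat\Gamma),\quad
     &\rho^{-N}D\to c_N\zeta^{-N},\\[2pt]
  s=\zeta/\rho:\quad&\rho^{-2N-1}\chi\to\zeta^{-N}\tilde P(1/\zeta)\,\sigma\Gamma,
     &\rho^{-2N-1}D\to0 .
\end{array}
\]
They are uniform in $\theta\in\Theta$, $\sigma\Gamma\in\cK$ and $\zeta$ in
compact subsets of $\C\setminus\{0\}$. Choose a closed disc $\mathbb D$ in the
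open left half-plane whose interior contains $[-1,-\eps^{2N}]$ and the spectra
of all the matrices $-\hat\Gamma$. For large $\rho$, the discs $\rho\mathbb D$,
$\mathbb D$ and $\rho^{-1}\mathbb D$ are disjoint. By Rouch\'e's theorem they
contain $Nm$, $m$ and $(N-1)m$ eigenvalues of $A$, respectively. These are all
eigenvalues, so $A$ is Hurwitz.

Consequently, $Y(\tau)$ is the sum of the integrals
$\frac1{2\pi\mi}\oint\me^{s\tau}D\chi^{-1}\frac{\md s}s$ over the three boundary
circles. On them $|\me^{s\tau}|\le1$ and $\md s/s=\md\zeta/\zeta$, and
$D\chi^{-1}$ converges uniformly to $I$, $\zeta(\zeta I+\hat\Gamma)^{-1}$ and
$0$, respectively. The first limit contributes nothing, since
$0\notin\mathbb D$. Hence $Y(\tau)-\me^{-\hat\Gamma\tau}\to0$, uniformly in
$\tau\ge0$ and in the parameters. Finally, $\|\me^{-\hat\Gamma\tau}\|\le1$
because $\hat\Gamma+\hat\Gamma^\top$ is positive definite.
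\end{proof}

We use the standard existence theory for equations $\dot x=F(t,x,\oT(x))$ with
$\oT$ as in (S1) and a locally essentially bounded Carath\'eodory function $F$
defined on the whole space, see \citet[Thm.~B.1]{IR09}: a solution exists for
every continuous initial history, every solution has a maximal extension, and
bounded maximal solutions are global.

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(i)]
Let $z$ be the vector of the states of all lags in~\eqref{eq:design}.

\medskip\noindent
\emph{Step 1: We reduce the loop in one stage to~\eqref{eq:A}.}
Write the system as $p^nw=\Gamma u+g$, where
\[
  g:=f\big(d,\oT(y,\dots,y^{(r-1)})\big)-\yr^{(r)}+p^re-e^{(r)} .
\]
Consider a stage which begins at $t_*$, and let
$(\cX v)(t):=\Omega\int_{t_*}^t\me^{-\kappa(t-s)}v(s)\,\md s$. Put
$U:=\Omega^{-n}u$ and $W_j:=\Omega^{-j}p^jw$. Since the gains are constant
during the stage, superposition and~\eqref{eq:DQ} give
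\begin{equation}\label{eq:super}
  U=-\sum_{j=1}^\nu\cX^j\big(D_jU+\sigma Q_{j+n}W_0\big)
    +\sum_{j=1}^\nu\cX^{j-1}\big(\me^{-\kappa(\cdot-t_*)}Z_j^0\big).
\end{equation}
The last sum is the response to $z(t_*)$. Indeed, each lag emits its state at
$t_*$ times $\me^{-\kappa(t-t_*)}$. On any route to $u$, this signal passes
$l\le\nu-1$ further lags. The gains on the route contain at most $l+1$ factors
$\Omega$, because every gain other than $k_u$ and $k_w$ is followed by as many
lags as it has factors $\Omega$, and no lag precedes $k_w$. As $n\ge2$, we
obtain
\begin{equation}\label{eq:stale}
  \|(Z^0_1,\dots,Z^0_\nu)\|\le C(\rho)\,\Omega^{1-n}\|z(t_*)\|
  \le C(\rho)\,\Omega^{-1}\|z(t_*)\|,
\end{equation}
where $C(\rho)$ is independent of $\Omega\ge1$ and $\theta\in\Theta$.

Define $Z_{\nu+1}:=0$ and $Z_\nu,\dots,Z_1$ by
$pZ_j=\Omega(Z_{j+1}-D_jU-\sigma Q_{j+n}W_0)$ and $Z_j(t_*)=Z_j^0$. Then
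\eqref{eq:super} says that $Z_1=U$. Hence
$X:=(W_0,\dots,W_{n-1},Z_1,\dots,Z_\nu)$ satisfies
\begin{equation}\label{eq:X}
  \dot X=(\Omega A-\kappa I)X+\Omega^{1-n}\hat g,
\end{equation}
where $\hat g$ has the entry $g$ in the position of $W_{n-1}$ and zeros
elsewhere.

\medskip\noindent
\emph{Step 2: We choose the list.}
Let $\cK_i$ be the set of all $\Gamma$ with $\|\Gamma\|\le i$ and
$\Gamma+\Gamma^\top\ge\frac1iI$. Take $\rho_i$ from Lemma~\ref{lem:stable} with
$\cK=\cK_i$ and $\eta=4^{-i}$. By compactness there is
$C_i\ge\max\{1,C(\rho_i)\}$ such that
\[
  \sup_{\tau\ge0}\|\me^{A\tau}\|\le C_i,\qquad
  \int_0^\infty\|\me^{A\tau}\|\,\md\tau\le C_i
\]
for $\rho=\rho_i$, all $\theta\in\Theta$ and all $\sigma\Gamma\in\cK_i$.

With constant gains, the controller alone is an exponentially stable system with
input $w$. To see this, cut its loop at $u$. What remains is an acyclic network
of lags, so closing the loop multiplies a power of $s+\kappa$ by
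$D(\Omega/(s+\kappa))^m$ to give the characteristic polynomial. All its zeros
are negative by Lemma~\ref{lem:stable}. We may therefore proceed recursively.
Let $R_0:=1$. Given $R_{i-1}$, put
\begin{equation}\label{eq:Omega}
  \Omega_i:=4^iC_i^2R_{i-1},
\end{equation}
and choose $R_i\ge R_{i-1}$ such that $\|z\|,\|u\|\le R_i$ throughout stage $i$,
for every $\theta\in\Theta$, whenever $\|z\|\le R_{i-1}$ at its beginning and
$\|w\|\le\|\psi\|_\infty$. The list does not depend on the system.

\medskip\noindent
\emph{Step 3: A priori bounds.}
Fix a system in $\cN^{m,r}_n$ and data satisfying~\eqref{eq:init}. Applying the
existence theory stage by stage gives a solution, and each stage has positive
length. Consider any maximal solution on $[0,\omega)$. In the rest of the proof,
the constants in $O(\cdot)$ may depend on the system and the data, but not on
time or on the stage.

By~\eqref{eq:tuner} we have $\|w\|<\psi$ on $[0,\omega)$. Thus
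$\|z\|,\|u\|\le R_i$ up to the end of stage $i$. The following estimate is the
constant-gain argument of \citet{Denn25}, in the form used by
\citet[Lemma~2.1]{Berger25}. We have
\begin{equation}\label{eq:psi}
  \psi(s)\le\me^{\alpha(t-s)}\psi(t),\qquad 0\le s\le t .
\end{equation}
If $j<r-n$ and $\|p^{j+1}e\|<\psi$ on $[0,\omega)$, then \eqref{eq:init} and
$\kappa=\alpha+1$ imply
\[
  \|(p^je)(t)\|<\me^{-\kappa t}\psi(0)+\int_0^t\me^{-\kappa(t-s)}\psi(s)\,\md s
  \le\psi(t).
\]
By downward induction, $\|p^je\|<\psi$ on $[0,\omega)$ for $j=0,\dots,r-n$. In
particular, $e$ stays in the funnel, and $y,\dots,y^{(r-n)}$ are bounded.

For $\tau<\omega$ let $M(\tau):=\max_{j<n}\sup_{[0,\tau]}\|p^jw\|$. By (S3),
\begin{equation}\label{eq:g}
  \esssup_{[0,\tau]}\|g\|=O(1+M(\tau)).
\end{equation}
Moreover, for every $\delta\in(0,1]$,
\begin{equation}\label{eq:interp}
  M(\tau)\le c\Big(M(0)+\delta^{1-n}\|\psi\|_\infty
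  +\delta\esssup_{[0,\tau]}\|p^nw\|\Big),
\end{equation}
where $c$ depends only on $n$. To see this, fix $t\le\tau$ and let
$v(s):=\me^{\kappa(s-t)}w(s)$, so that $v^{(j)}(s)=\me^{\kappa(s-t)}(p^jw)(s)$.
If $t\le\delta$, use Taylor's formula at $0$. If $t>\delta$, use the
interpolation inequality
$\|v^{(j)}\|_\infty\le c(\delta^{-j}\|v\|_\infty+\delta^{n-j}\|v^{(n)}\|_\infty)$
on $[t-\delta,t]$. Now insert $p^nw=\Gamma u+g$ and \eqref{eq:g} into
\eqref{eq:interp}. For a sufficiently small fixed $\delta$, the term containing
$M(\tau)$ on the right can be absorbed. This gives
\begin{equation}\label{eq:M}
  M(\tau)=O\Big(1+\esssup_{[0,\tau]}\|u\|\Big).
\end{equation}

\medskip\noindent
\emph{Step 4: There are only finitely many updates.}
By (S2), we have $(-1)^i\Gamma\in\cK_i$ for all large $i$ of one parity. Suppose
that such a stage $i>i_0$ begins at $t_*$. Then
$\|w(t_*)\|=\lambda_{i-1}\psi(t_*)$, and $M(t_*)=O(R_{i-1})$ by~\eqref{eq:M}.
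Together with \eqref{eq:stale} and \eqref{eq:Omega}, this gives
\begin{equation}\label{eq:X0}
  X(t_*)=(w(t_*),0,\dots,0)+O(4^{-i}/C_i).
\end{equation}
Let $t$ belong to this stage and put $\bar X:=\sup_{[t_*,t]}\|X\|$. Then
$M(t)\le M(t_*)+\Omega_i^{n-1}\bar X$. Since $R_{i-1}\le\Omega_i^{n-1}$,
estimate~\eqref{eq:g} shows that $\Omega_i^{1-n}\|g\|=O(1+\bar X)$ on $[t_*,t]$.
On this interval, the forced response in~\eqref{eq:X} is therefore bounded by
\[
  \frac{C_i}{\Omega_i}\,O(1+\bar X)=\frac{4^{-i}}{C_i}\,O(1+\bar X).
\]
The free response is $O(C_i)$. For large $i$ it follows that $\bar X=O(C_i)$,
and then that the forced response is $O(4^{-i})$. Using \eqref{eq:X0},
Lemma~\ref{lem:stable} and \eqref{eq:psi}, we conclude that
\[
  \|w(t)\|\le(1+4^{-i})\,\me^{-\kappa(t-t_*)}\lambda_{i-1}\psi(t_*)+O(4^{-i})
  \le\big(\lambda_{i-1}+O(4^{-i})\big)\psi(t).
\]
Since $\lambda_i-\lambda_{i-1}=2^{-i}$, the threshold $\lambda_i\psi$ is never
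reached if $i$ is large enough. Hence there is a last stage.

It follows from Step~3 that $z$, $u$ and $M$ are bounded on $[0,\omega)$, and
hence so are $y,\dots,y^{(r-1)}$. Thus $\omega=\infty$, and (a)--(c) of
Definition~\ref{def:obj} hold.
\end{proof}

\subsection{Lower bounds}

Fix any settling funnel controller with $q$ adaptive gains. We apply it to
\begin{equation}\label{eq:chain}
  y^{(r)}=u+d,\qquad y^0=0,\qquad\yr=0,
\end{equation}
with $d$ in a fixed coordinate direction. All signals then stay in this
direction, so we may assume that $m=1$. We first remove the tuner.

\begin{lemma}\label{lem:freeze}
For every $\eta>0$ there is $\hat k\in\R^q$ such that, for all
$\theta\in\Theta$, the loop \eqref{eq:ctrl}, \eqref{eq:chain} with the constant
gain vector $\theta\hat k$ has an impulse response from $d$ to $e$ of $L^1$-norm
at most $\eta$.
\end{lemma}

\begin{proof}
Suppose that this fails for some $\eta$. We construct setting errors and a
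disturbance with $|d|\le\|\psi\|_\infty/\eta$ from one update to the next. Let
the tuner select $\hat k$ at time $t_*$. Choose $\theta$ for which the
$L^1$-norm exceeds $\eta$. Then there are $\tau>0$ and a function $d^*$ on
$[t_*,t_*+\tau]$ with $|d^*|\le\|\psi\|_\infty/\eta$ whose forced response at
$t_*+\tau$ exceeds $\|\psi\|_\infty$. Replacing $d^*$ by $-d^*$ if necessary, we
may assume that the free response at that time does not have the opposite sign.
Without a further update, $d^*$ would drive $e$ out of the funnel. So an update
occurs in $(t_*,t_*+\tau]$. We use $d^*$ until the first such update and repeat
the construction. By causality, the resulting bounded disturbance and setting
errors produce infinitely many updates. This contradicts
Definition~\ref{def:obj}\,(a).
\end{proof}

The next lemma shows that averaging over the setting errors removes the effect
of cancellations. Let $\E$ be the mean with respect to the uniform distribution
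on $\Theta$.

\begin{lemma}\label{lem:mean}
Let $a_S\in\C$, $S\subseteq\{1,\dots,q\}$, not all be zero. Then
\[
  -q\ln\frac{11}\mu\ \le\ \E\ln\Big|\sum_Sa_S\theta^S\Big|-\ln\max_S|a_S|\ \le\ q\ln3 .
\]
\end{lemma}

\begin{proof}
The upper bound follows from $\sum_S\theta^S\le3^q$. For the lower bound, note
that $\E\ln|\theta_1-\zeta|\ge\E\ln|\theta_1-1|=\ln(\mu/\me)$ for all
$\zeta\in\C$. This yields
\[
  \E\ln|a+b\theta_1|\ge\ln\max\{|a|,|b|\}-\ln(11/\mu)
\]
if $|a|\le4|b|$. If $|a|>4|b|$, the same inequality holds because
$|a+b\theta_1|\ge|a|/2$. Now let $|a_S|$ be maximal. Integrate over one variable
after the other, keeping the coefficient of $\theta_j$ if $j\in S$ and the
constant term if $j\notin S$.
\end{proof}

For constant gains $k$, insert $e=s^{-r}(u+d)$ into~\eqref{eq:ctrl}. This gives
$q+1$ linear equations for $\xi_1,\dots,\xi_{q+1}$, in which $k_i$ occurs only
in the $i$-th column. By Cramer's rule, the transfer function from $d$ to $u$ is
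$\Phi/\Delta$, where
\begin{equation}\label{eq:cramer}
  \Phi(s,k)=\sum_S\Phi_S(s)k^S,\qquad\Delta(s,k)=\sum_S\Delta_S(s)k^S .
\end{equation}
The rational coefficients do not depend on $k$. They satisfy
$\deg\Phi_S\le-n$, $\deg\Delta_S\le0$ and $\deg\Delta_\emptyset=0$.

Let $a_Ss^{\deg\Phi_S}$ be the leading term of $\Phi_S$ at infinity. For
$\hat k\in\R^q$ define
\[
  \varphi_\Phi(\tau):=\max_S\big(\ln|a_S\hat k^S|+\tau\deg\Phi_S\big),
  \qquad\tau\in\R,
\]
where the maximum is taken over all $S$ with $\hat k^S\Phi_S\ne0$. Define
$\varphi_\Delta$ in the same way. These are convex piecewise affine functions
with integer slopes. We call a point at which one of them changes its slope a
\emph{corner}.

\begin{lemma}\label{lem:corners}
Suppose that, for every $\hat k$, there are at most $\beta$ corners. Then
\begin{equation}\label{eq:corners}
  n\le C_0\,(q+1)\,\beta\,\ln(33/\mu),
\end{equation}
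where $C_0\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $L:=(q+1)\ln(33/\mu)$. Choose $\tau_0$ such that, for $|s|\ge\me^{\tau_0}$,
the modulus of every non-zero $\Phi_S$ and $\Delta_S$ is within a factor $2$ of
the modulus of its leading term. Let
\[
  \tau_2:=\tau_0+(\beta+1)(2L+4),\qquad \eta:=\tfrac12\me^{-r\tau_2},
\]
and take $\hat k$ from Lemma~\ref{lem:freeze}. For $\theta\in\Theta$ let
$T_\theta(s):=\Phi(s,\theta\hat k)/\Delta(s,\theta\hat k)$. The transfer
function from $d$ to $e$ is $s^{-r}(1+T_\theta)$. Hence $T_\theta$ is
holomorphic in the open right half-plane, and there
\begin{equation}\label{eq:low}
  |1+T_\theta(s)|\le\eta|s|^r .
\end{equation}
In particular $T_\theta\ne0$, so $\varphi:=\varphi_\Phi-\varphi_\Delta$ is well
defined. For $\tau\ge\tau_0$ and $|\vartheta|\le1$ put
\[
  V(\tau,\vartheta):=\E\ln\big|T_\theta(\me^{\tau+\mi\vartheta})\big| .
\]
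Lemma~\ref{lem:mean}, applied to $\Phi$ and to $\Delta$, gives
\begin{equation}\label{eq:V}
  |V(\tau,\vartheta)-\varphi(\tau)|\le q\ln(33/\mu)+2\ln2\le L .
\end{equation}

By \eqref{eq:low} and \eqref{eq:V}, we have $|\varphi|\le L+1$ on
$[\tau_0,\tau_2]$. This interval contains an open interval of length $2L+4$
without corners; let $\tau_1$ be its midpoint. The slope of $\varphi$ there is
an integer of modulus less than $1$, so it is zero. For large $\tau$, the slope
is at most $-n$. Thus, if $\cB$ is the set of corners to the right of $\tau_1$,
the jumps of $\varphi'$ at the points of $\cB$ add up to at most $-n$.

Fix a smooth function $\varrho\ge0$ with support in $(-1,1)$ and integral $1$.
Let $a$ be the convolution of $\varrho$ with the indicator function of
$\cB+[-1,1]$. Then $a=1$ on $\cB$, $0\le a\le1$ and
$|a''|\le\|\varrho''\|_{L^1}$. The support of $a$ lies in $(\tau_1,\infty)$ and
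has measure at most $4\beta$. The function
$\Xi(\tau,\vartheta):=a(\tau)\varrho(\vartheta)$ therefore satisfies
\[
  \iint|\nabla^2\Xi|\le8\beta\|\varrho''\|_{L^1},\qquad
  \iint\varphi\,\nabla^2\Xi=\int\varphi\,a''\le-n .
\]
Each function $\ln|T_\theta(\me^{\tau+\mi\vartheta})|$ is subharmonic in
$(\tau,\vartheta)$ for $|\vartheta|<\pi/2$. Its integral against $\nabla^2\Xi$
is thus non-negative. We may average over $\theta$ by Fubini's theorem, since
on the support of $\Xi$ the functions $\ln|\Phi|$ and $\ln|\Delta|$ are bounded
above and their means are bounded below. With~\eqref{eq:V} we obtain
\[
  0\le\iint V\,\nabla^2\Xi\le-n+8\beta L\|\varrho''\|_{L^1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(ii) and (iii)]
\emph{Upper bounds.}
By (i), we have $q^*\le2E+2$ whenever there is a parabolic graph of size $E$ and
order at least $n$. Lemma~\ref{lem:graph}\,(a) with $B=\lceil\sqrt n\,\rceil$
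gives $q^*\le4\lceil\sqrt n\,\rceil-2$. In Lemma~\ref{lem:graph}\,(b) take
$h=\lceil\sqrt{\log_2n}\,\rceil$ and $B=2^h$. The order is at least
$2^{h^2}\ge n$, and hence
\[
  q^*\le4\cdot672^h\le2^{10h+2}\le2^{10\sqrt{\log_2n}+12}.
\]

\noindent
\emph{Arbitrary controllers.}
Each of $\varphi_\Phi$ and $\varphi_\Delta$ is a maximum of at most $2^q$ affine
functions. So \eqref{eq:corners} holds with $\beta=2(2^q-1)$. This shows that
$q\ge1$. If $q\le\log_2n$, it also gives
$n\le2C_0\ln(33/\mu)\,2^q\log_2(2n)$, and (iii) follows.

\medskip\noindent
\emph{Recursive controllers.}
Now \eqref{eq:ctrl} can be solved by substitution. For $S=\{j_1<\dots<j_l\}$ and
$j_{l+1}:=q+1$ we find
\[
  \Phi_S=s^{-r}F_{j_1}\,H_{j_2j_1}\cdots H_{j_{l+1}j_l}.
\]
The same formula gives $\Delta_S$ if the first factor $s^{-r}F_j$ is replaced by
$-G_j-s^{-r}F_j$ for $j\le q$, and by $1-G_{q+1}-s^{-r}F_{q+1}$ for $j=q+1$.
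Leading terms are multiplicative. Hence each of $\varphi_\Phi(\tau)$ and
$\varphi_\Delta(\tau)$ is the largest weight of a path from $0$ to $q+1$ in an
acyclic graph on $\{0,\dots,q+1\}$ whose edge weights are affine in $\tau$.

We count its pieces by the argument of \citet{Gus80}. Let $\varphi^h_{ab}$ be
the largest weight of a path from $a$ to $b$ with at most $2^h$ edges, whenever
such a path exists; the empty path is allowed. Then $\varphi^0_{ab}$ is affine,
and
\[
  \varphi^{h+1}_{ab}=\max_c\big(\varphi^h_{ac}+\varphi^h_{cb}\big).
\]
A sum of two convex functions with at most $\ell$ affine pieces each is a
maximum of at most $2\ell$ affine functions. By induction, $\varphi^h_{ab}$ has
at most $(2q+4)^h$ pieces. Every path has at most $q+1$ edges, so
\eqref{eq:corners} holds with $\beta=2(2q+4)^{\lceil\log_2(q+1)\rceil}$.

With $\Lambda:=\log_2(2q+4)$ we have
$(q+1)\beta\le2^{\Lambda(\Lambda+1)}\le2^{(\Lambda+1)^2}$. Therefore
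\[
  \Lambda+1\ge\sqrt{\log_2n}-\sqrt{\log_2\big(C_0\ln(33/\mu)\big)} .
\]
Since $2^{\Lambda+1}=4q+8\le12q$, this is the lower bound in (ii).
\end{proof}

\section{Example}

We write out the simpler design to show where the saving comes from. For the
graph of Lemma~\ref{lem:graph}\,(a), the network of Section~\ref{sec:design} is
\[
  \oP_\lambda[v]=\sum_{j=0}^{B-1}p^{-Bj}\Big(\lambda^{Bj}
  \sum_{i=0}^{B-1}\eps^{(i+Bj)(i+Bj+2)}\,p^{-i}(\lambda^iv)\Big).
\]
It realises $B^2$ different powers of $\lambda$, but only the gains $\lambda^i$
and $\lambda^{Bj}$ with $i,j\ge1$ are adapted. The $B\times B$ matrix which
connects the two layers is constant. For pure output feedback, the
controller~\eqref{eq:design} thus uses $18$ adaptive gains at order $r=25$ and
$38$ at order $r=100$. These figures illustrate the count only; we make no claim
about numerical performance.

\section{Conclusion}

Adaptive gains can be replaced by constants on a large scale even when output
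derivatives are missing, but not down to a bounded number. For recursive
controllers with settling gains and a positive tolerance, funnel control of the
class $\cN^{m,r}_n$ requires and is achieved with $2^{\Theta(\sqrt{\log n})}$
adaptive gains.

Two questions are left open. For controllers with inner adaptive loops we have
only the logarithmic lower bound. There the paths in our proof are replaced by
the terms of a determinant, which leads to parametric matching problems of the
kind discussed by \citet{HY21}. We also do not know whether exactly set gains,
that is $\mu=0$, permit a smaller order of growth.

\begin{thebibliography}{99}
\small

\bibitem[Berger(2025)]{Berger25}
Berger, T. (2025). An improved input-constrained funnel controller for nonlinear
systems. arXiv:2506.18417.

\bibitem[Berger et~al.(2021)]{BIR21}
Berger, T., Ilchmann, A., and Ryan, E.P. (2021). Funnel control of nonlinear
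systems. \emph{Math. Control Signals Syst.}, 33, 151--194.

\bibitem[Berger et~al.(2023)]{BIR23}
Berger, T., Ilchmann, A., and Ryan, E.P. (2023). Funnel control -- a survey.
arXiv:2310.03449.

\bibitem[Berger et~al.(2018)]{BLR18}
Berger, T., L\^e, H.H., and Reis, T. (2018). Funnel control for nonlinear
systems with known strict relative degree. \emph{Automatica}, 87, 345--357.

\bibitem[Carstensen(1983)]{Car83}
Carstensen, P.J. (1983). \emph{The complexity of some problems in parametric
linear and combinatorial programming}. Ph.D. thesis, University of Michigan.

\bibitem[Dennst\"adt(2025)]{Denn25}
Dennst\"adt, D. (2025). A low-complexity funnel control approach for non-linear
systems of higher-order. arXiv:2503.11370.

\bibitem[Dennst\"adt et~al.(2025)]{DSB25}
Dennst\"adt, D., Schaa, J., and Berger, T. (2025). Funnel control with input
filter for nonlinear systems of relative degree two. arXiv:2512.17806.

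\bibitem[Gusfield(1980)]{Gus80}
Gusfield, D. (1980). \emph{Sensitivity analysis for combinatorial
optimization}. Ph.D. thesis, University of California, Berkeley.

\bibitem[Hoagg and Bernstein(2007)]{HB07}
Hoagg, J.B. and Bernstein, D.S. (2007). Direct adaptive dynamic compensation for
minimum phase systems with unknown relative degree. \emph{IEEE Trans. Autom.
Control}, 52, 610--621.

\bibitem[Hrube\v{s} and Yehudayoff(2021)]{HY21}
Hrube\v{s}, P. and Yehudayoff, A. (2021). Shadows of Newton polytopes. In
\emph{Proc. 36th Computational Complexity Conference}.

\bibitem[Hutchinson(1923)]{Hut23}
Hutchinson, J.I. (1923). On a remarkable class of entire functions.
\emph{Trans. Amer. Math. Soc.}, 25, 325--332.

\bibitem[Ilchmann and Ryan(2009)]{IR09}
Ilchmann, A. and Ryan, E.P. (2009). Performance funnels and tracking control.
\emph{Int. J. Control}, 82, 1828--1840.

\bibitem[Ilchmann et~al.(2002)]{IRS02}
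Ilchmann, A., Ryan, E.P., and Sangwin, C.J. (2002). Tracking with prescribed
transient behaviour. \emph{ESAIM Control Optim. Calc. Var.}, 7, 471--493.

\bibitem[Ilchmann et~al.(2007)]{IRT07}
Ilchmann, A., Ryan, E.P., and Townsend, P. (2007). Tracking with prescribed
transient behavior for nonlinear systems of known relative degree. \emph{SIAM J.
Control Optim.}, 46, 210--230.

\bibitem[Lanza(2022)]{Lanza22}
Lanza, L. (2022). Output feedback control with prescribed performance via funnel
pre-compensator. \emph{Math. Control Signals Syst.}, 34, 715--758.

\bibitem[Miller and Davison(1991)]{MD91}
Miller, D.E. and Davison, E.J. (1991). An adaptive controller which provides an
arbitrarily good transient and steady-state response. \emph{IEEE Trans. Autom.
Control}, 36, 68--81.

\bibitem[Morse(1996)]{Morse96}
Morse, A.S. (1996). Overcoming the obstacle of high relative degree.
\emph{Eur. J. Control}, 2, 29--35.

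\bibitem[Mulmuley and Shah(2001)]{MS01}
Mulmuley, K. and Shah, P. (2001). A lower bound for the shortest path problem.
\emph{J. Comput. System Sci.}, 63, 253--267.

\bibitem[Paterson and Stockmeyer(1973)]{PS73}
Paterson, M.S. and Stockmeyer, L.J. (1973). On the number of nonscalar
multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.}, 2,
60--66.

\bibitem[Schaa and Berger(2026)]{SB26}
Schaa, J. and Berger, T. (2026). Funnel control with input filter for nonlinear
systems with arbitrary relative degree. arXiv:2605.19777.

\end{thebibliography}
\end{document}
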